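# How Many Banks Can the News Help? Sharp Limits on Text in Transformer-based CoVaR

Claude

*Autonomous unpublished manuscript*

**Abstract.** Transformer-based Conditional Value-at-Risk (CoVaR) predicts a quantile of each bank's return from the same-day returns of all other banks and a common set of news embeddings. We determine how much the news can add to those returns. For norm-bounded Transformers, the largest possible average reduction in quantile loss over $J$ banks is of order $(N/J)^{1/4}$, under arbitrary dependence and uniformly in the embedding dimension. Here $N$ is an effective number of articles, never larger than the actual number. For correctly specified models the exponent is $1/3$ with embeddings and $1/2$ with sentiment labels. All three exponents are attained. With a single readout token, text can retain its value in a large system once the attention queries have norm $\log J$, but not at any smaller multiple of $\log J$. The main tool is a chaining inequality for side information under quantile loss.

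## 1 Introduction

News about the banking sector moves many stock prices on the same day. A risk model that conditions on those prices has therefore already seen part of the news. This is the setting of Chen, Boot, Kong and Wang (2026), henceforth CBKW. For each of $J$ banks, they train a Transformer on the contemporaneous returns of the other banks and on embeddings of $n$ financial news articles. They show that norm constraints make this model learnable, and compare it empirically with return-only and sentiment-based models.

In this paper, we ask how many banks can benefit from one common news feed. One might expect many peers to reveal the news and make it redundant. In general this is false, because news and peers can be complements. If returns are independent binary variables and the news reports the parity of their sum, then a single bit makes every return perfectly predictable from the others.

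We show that the norm constraints rule this out, whatever the joint distribution. For fixed norm bounds, at most $O(N/x^4)$ banks can gain more than $x$ in quantile loss, however large the system. The effective number of articles $N\le n$ depends on how sharply attention can focus and on how many tokens the output layer reads.

This paper makes three contributions. First, we find the largest average gain from text in three settings, with matching upper and lower bounds for $N\le J$:

| News input | Model | Largest average gain |
|---|---|---|
| Embeddings | Possibly misspecified | $(N/J)^{1/4}$ |
| Embeddings | Correctly specified | $(N/J)^{1/3}$ |
| One sentiment label per article, $N=n$ | Correctly specified | $(n/J)^{1/2}$ |

The last two rows quantify the advantage of embeddings over sentiment. Second, the first bound has a pathwise form: return-only networks, determined by the Transformer weights, achieve it on every day. Third, we locate the query norm at which text can begin to help a positive fraction of all banks.

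**Outline.** Section 2 discusses earlier work and Section 3 sets up the model. Section 4 states the results. Section 5 relates them to the findings of CBKW, and Section 6 concludes. Appendices A–F contain the proofs. Appendix G treats deep networks and mean pooling.

## 2 Literature Review

CoVaR is due to Adrian and Brunnermeier (2016). Hautsch et al. (2015), Härdle et al. (2016) and Keilbar and Wang (2022) condition on many institutions at once. CBKW add text, using the norm-based complexity bounds of Edelman et al. (2022) and Trauger and Tewari (2024). Those bounds control estimation error. To our knowledge, no earlier result bounds what the text can contribute.

A second literature shows that individual observations carry little additional information in large systems. Al-Najjar and Smorodinsky (2000) bound the number of pivotal players under independence conditions, and McLean and Postlewaite (2002) study informational size. The area theorem (Ashikhmin et al., 2004) and the pinning lemma (Montanari, 2008; Raghavendra and Tan, 2012) allow arbitrary dependence, but condition on a random subset of the observations. Our Lemma D.1 is the area theorem. The parity example shows that it cannot by itself handle conditioning on all peers. We close this gap through the stability of the network under dropout (Srivastava et al., 2014).

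A third literature compresses attention. For queries of norm $\Lambda$, Liberty et al. (2026) and Cohen (2026) obtain coresets whose size grows essentially as $e^\Lambda$. Chen, Feng, et al. (2026) bound the total sensitivity of attention and apply the sampling method of Langberg and Schulman (2010). We use that idea and claim no novelty for Lemma E.1. Our lower bounds also borrow a retrieval device from Liberty et al. A sampled real-valued token can still carry infinite information, so we construct a noisy summary whose information content is free of the dimension.

Finally, Asadi et al. (2018) and Zhou et al. (2023) combine chaining with mutual information to bound generalization error. Our Lemma D.2 is in that spirit, but bounds the difference in loss between two forecasters with different information. Without it, our argument gives the exponent $1/6$ in place of $1/4$.

## 3 Methodology

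### 3.1 Systemic Risk Modeling

We fix a test day and drop the time index. Let $R=(R_1,\dots,R_J)$ be the returns, with $J\ge2$. Let $E=(e_1,\dots,e_n)\in\mathbb R^{d_e\times n}$ be the news embeddings, including positional encodings. All banks share $E$. Fix $\tau\in(0,1)$ and let $\rho_\tau(u)=u(\tau-\mathbf 1\{u<0\})$.

Bank $j$ has its own trained network $f_j(R_{-j},E)$, which we treat as fixed. Its CoVaR forecast is $f_j(\operatorname{VaR}^\tau_{-j},E)$, where $\operatorname{VaR}^\tau_{-j}$ collects the Values-at-Risk of the other banks. CBKW compare models by their quantile loss on test data. Accordingly, we define the *value of text* for bank $j$ as

$$
\Gamma_j=\inf_g\ \mathbb E\,\rho_\tau\big(R_j-g(R_{-j})\big)-\mathbb E\,\rho_\tau\big(R_j-f_j(R_{-j},E)\big).
$$

The infimum is over measurable functions. It is attained by the conditional $\tau$-quantile $g_j^*$ of $R_j$ given $R_{-j}$.

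### 3.2 Transformer Architecture

We use the one-layer architecture of CBKW's application and suppress the bank index on the weights. The input $Z$ has the return-augmented columns $z_i=(R_{-j},e_i)$. With $\sigma_S$ denoting the softmax,

$$
y_i=\sum_{h=1}^H W_h^{(O)}W_h^{(V)}Z\,\sigma_S\Big(Z^\top W_h^{(K)\top}W_h^{(Q)}z_i/\sqrt d\Big),\qquad
f_j=g^{(mlp)}\Big(\sum_{i=1}^n w_i\,g^{(ff)}(y_i)\Big).
$$

Here $d=J-1+d_e$, the vector $w\in\mathbb R^n$ is the readout, and $g^{(ff)}$ and $g^{(mlp)}$ are ReLU networks of any size.

Let $V_h=W_h^{(O)}W_h^{(V)}$, and let $Q_h$ consist of the last $d_e$ rows of $W_h^{(K)\top}W_h^{(Q)}/\sqrt d$. Split their columns into return and news blocks, $V_h=(V_h^r,V_h^e)$ and $Q_h=(Q_h^r,Q_h^e)$. The return block is the same in every key, so it cancels in the softmax. Hence

$$
y_i=\sum_h\big[V_h^rR_{-j}+V_h^e\,\mu(q_{hi})\big],\qquad q_{hi}=Q_h^rR_{-j}+Q_h^ee_i, \tag{1}
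$$

where

$$
\mu(q)=\sum_{l=1}^n\alpha_l(q)e_l,\qquad \alpha_l(q)=\frac{\exp\langle q,e_l\rangle}{\sum_{l'}\exp\langle q,e_{l'}\rangle}.
$$

## 4 Theoretical Results

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, $\operatorname{Lip}$ for the Euclidean Lipschitz constant and $\operatorname{MI}$ for mutual information in nats. We set $x_+=\max\{x,0\}$. The letter $C$ denotes absolute constants.

**Assumption 1 (Norm Bounds).** There are $B\ge1$, $\Lambda\ge0$ and a set $\mathcal I$ of $n_0\ge1$ columns such that, for every bank:

1. $\mathbb ER_j^2\le1$, and $\|e_i\|\le1$ for all $i$ almost surely.
2. Each of $\sum_h\|V_h\|_F$, $\max_h\|Q_h\|_F$ and $\|w\|_1\operatorname{Lip}(g^{(ff)})\operatorname{Lip}(g^{(mlp)})$ is at most $B$.
3. The readout $w$ is supported on $\mathcal I$, and $\|q_{hi}\|\le\Lambda$ for all $h$ and all $i\in\mathcal I$ almost surely.

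Part 1 fixes the units. The Frobenius bounds in Part 2 follow from the $\ell_{2,1}$ bounds that CBKW impose. In Part 3 one may take $n_0=n$, which allows any readout. The query bound holds, for example, if returns are bounded and the column norms of $Q_h^r$ have a bounded sum. We do not bound $\|z_i\|$, since that would force returns to shrink as $J$ grows. No independence or factor structure is assumed.

Define the *effective number of articles*

$$
N=\max\big\{n_0,\ \min\{n,e^\Lambda\}\big\}\le n .
$$

**Theorem 1 (Distribution-Free Value of Text).** *Under Assumption 1, every set $\mathcal J$ of $M$ banks satisfies*

$$
\frac1M\sum_{j\in\mathcal J}(\Gamma_j)_+\le CB^3\sqrt{1+\Lambda}\,\Big(\frac NM\Big)^{1/4}.
$$

*In particular, for $x>0$, at most $CB^{12}(1+\Lambda)^2N/x^4$ banks have $\Gamma_j>x$.*

*Proof.* See Appendix A. ∎

The bound is uniform over distributions, so a minimax argument removes the expectation.

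**Corollary 1 (Pathwise Replacement).** *Fix networks satisfying the weight conditions of Assumption 1. Let $\mathcal X$ be a compact set of inputs $(r,E)$ on which $\max_j|r_j|\le1$, $\max_i\|e_i\|\le1$ and the query bound hold. Then there are return-only ReLU networks $g_1,\dots,g_J$ such that, for every $(r,E)\in\mathcal X$,*

$$
\frac1J\sum_j\rho_\tau\big(r_j-g_j(r_{-j})\big)\le\frac1J\sum_j\rho_\tau\big(r_j-f_j(r_{-j},E)\big)+CB^3\sqrt{1+\Lambda}\,\Big(\frac NJ\Big)^{1/4}.
$$

*Proof.* See Appendix B. ∎

The $g_j$ depend only on the trained Transformers, $\tau$ and $\mathcal X$. They require no further data, and the guarantee covers every subsample, including crises.

**Assumption 2 (Correct Specification).** For every $j$, the distribution function $F_j$ of $R_j$ given $(R_{-j},E)$ almost surely has a density bounded by $\bar p$. It satisfies $F_j(f_j)=\tau$ and $|F_j(f_j+u)-\tau|\ge\underline p|u|$ for $|u|\le\kappa$, where $\underline p,\kappa>0$.

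This is CBKW's condition on the conditional distribution, with $f_j$ as the true quantile function.

**Theorem 2 (Embeddings and Sentiment).** *Suppose Assumptions 1 and 2 hold, and let $\mathcal J$ be a set of $M$ banks. Write*

$$
\mathcal V=\frac1M\sum_{j\in\mathcal J}\Big[\Gamma_j+\mathbb E\big(f_j(R_{-j},E)-g_j^*(R_{-j})\big)^2\Big].
$$

*(i) We have $\mathcal V\le C'(N/M)^{1/3}$.*

*(ii) If $\operatorname{MI}(R;E)\le b$, then $\mathcal V\le C'(b/M)^{1/2}$.*

*Here $C'$ is a polynomial in $B$ and $\Lambda$ whose coefficients depend only on $\underline p,\bar p,\kappa$.*

*Proof.* See Appendix C. ∎

If each article is reduced to one of three sentiment labels, with fixed positional encodings, part (ii) applies with $b=n\log3$.

**Theorem 3 (Sharpness).** *Let $J,n\ge2$, $1\le n_0\le n$, $\Lambda\ge1$ and $B\ge13(1+\Lambda)$. Each of the following holds for some dimension $d_e$, some law of $(R,E)$ and some one-head networks satisfying Assumption 1.*

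*(i) $J^{-1}\sum_j\Gamma_j\ge c\min\{1,N/J\}^{1/4}$.*

*(ii) Assumption 2 holds and $J^{-1}\sum_j\Gamma_j\ge c\min\{1,N/J\}^{1/3}$.*

*(iii) Assumption 2 holds, $E$ is determined by at most $n_0$ binary labels, one per article, and $J^{-1}\sum_j\Gamma_j\ge c\min\{1,n_0/J\}^{1/2}$.*

*The constant $c>0$ and the constants in Assumption 2 depend only on $\tau$.*

*Proof.* See Appendix F. ∎

For fixed $B$ and $\Lambda$, the upper and lower bounds match up to constants. Letting $\Lambda$ grow gives a threshold.

**Corollary 2 (Attention Threshold).** *Let $J\to\infty$ with $n\ge J$, $n_0=1$, $\Lambda\ge1$ and $13(1+\Lambda)\le B=J^{o(1)}$. If $\Lambda\le a\log J$ for a fixed $a<1$, then $J^{-1}\sum_j(\Gamma_j)_+\to0$, uniformly over $n$, $d_e$, and all laws and networks satisfying Assumption 1. If $\Lambda\ge\log J$, this average can stay bounded away from zero.*

*Proof.* In the first case $N\le J^a$, and Theorem 1 applies. In the second case $N\ge J$, and Theorem 3 applies. ∎

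CBKW's approximation argument uses query weights of order $\log n$ to select individual tokens. Corollary 2 shows that, with $n=J$ articles and one readout token, no construction can serve a fixed fraction of the banks with queries of smaller order.

## 5 Implications for Empirical Studies

### 5.1 Average Quantile Loss

CBKW use $J=8$ banks and $n=97$ articles. Our bounds are uninformative at that size and do not conflict with their estimates. The bounds describe what happens when institutions are added while the news feed and norm bounds stay fixed. Enlarging the embedding dimension cannot then prevent the average gain from vanishing.

### 5.2 CoVaR at the Distress Scenario

Suppose the law of $(\operatorname{VaR}^\tau_{-j},E)$ has density at most $D$ with respect to that of $(R_{-j},E)$, as in CBKW's sufficient condition for consistency. Theorem 2 then bounds the mean squared difference between text-based and return-only CoVaR, averaged over banks, by $DC'(N/J)^{1/3}$.

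Some such condition is needed. Let $R_j=(s+\zeta_j)/\sqrt2$, where the $\zeta_j$ are independent standard normals and the news reports an independent uniform sign $s$. The peers identify $s$ with exponentially small error, so $\Gamma_j$ is exponentially small in $J$. The text-based CoVaR takes two values that are $\sqrt2$ apart. The return-only CoVaR at the unconditional VaR vector is a constant. Thus text can shift every bank's CoVaR while barely changing the loss. CBKW report a similar pattern: CoVaR dips for all eight banks, while total losses are broadly alike.

## 6 Conclusion

We have found the exact rates at which common news loses its value in norm-bounded Transformer CoVaR models. Embeddings can retain more value than sentiment labels. For fixed norm bounds, however, both require an effective number of articles proportional to the number of banks.

Two questions remain open. Corollary 1 does not bound the size of the return-only networks, so text may still offer a computational advantage. We also do not know the sharp exponent for sentiment labels under misspecification.

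## A Proof of Theorem 1

Throughout the appendices, $\lambda=1+\Lambda$. Let $U_1,\dots,U_J$ be independent uniform variables on $[0,1]$, independent of everything else. The peers of bank $j$ that survive dropout at rate $\eta$ generate

$$
\mathcal F_{j,\eta}=\sigma\big(U,\ (R_{j'}\mathbf 1\{U_{j'}>\eta\})_{j'\ne j}\big).
$$

These $\sigma$-fields decrease in $\eta$. Since $U$ is independent of $R$, no forecast based on $(R_{-j},U)$ has lower expected loss than $g_j^*$. Also, (1) and $\|\mu\|\le1$ give

$$
|f_j(R_{-j},E)-f_j(R_{-j},0)|\le B^2. \tag{2}
$$

As $\rho_\tau$ is 1-Lipschitz, it follows that $\Gamma_j\le B^2$.

The proof combines three lemmas. Lemma E.2 approximates all the networks from a noisy digest $S_k$ of the news and the surviving peers. Lemma D.1 shows that, given these peers, the digest says little about a typical bank. Lemma D.2 chains the approximations.

Let $b=6\lambda^2N$ and $K=CB^3$ be as in Lemma E.2, and put $\delta=(b/M)^{1/4}$. If $\delta>2^{-9}$, the claim follows from $\Gamma_j\le B^2$. Otherwise define

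$$
k_t=\lfloor\delta^{-2}2^{-10t}\rfloor,\qquad \bar\eta_t=\delta^22^{6t},\qquad a_t=2K\delta\,2^{7t}
$$

for $t=0,\dots,t^*$, where $t^*$ is the first index with $k_t=0$. Since $2^{10(t^*-1)}\le\delta^{-2}$, we have $\bar\eta_t\le64\delta^{4/5}<1/2$.

Apply Lemma D.1 to $S_{k_t}$, whose mutual information with $R$ is at most $k_tb$. It gives $\eta_t\in[\bar\eta_t/2,\bar\eta_t]$ and discrepancies $\varepsilon_{j,t}$. By Cauchy–Schwarz,

$$
\frac1M\sum_{j\in\mathcal J}\mathbb E\varepsilon_{j,t}\le\Big(\frac{k_tb}{\bar\eta_tM}\Big)^{1/2}\le2^{-8t}. \tag{3}
$$

Fix $j$, and set $\mathcal F_t=\mathcal F_{j,\eta_t}$ and $\mathcal G_t=\mathcal F_t\vee\sigma(S_{k_t})$. Both sequences decrease in $t$, because $\eta_t$ increases and $k_t$ decreases. They coincide at $t^*$.

Let $f_{j,t}$ be the approximation from Lemma E.2 with parameters $(k_t,\eta_t)$. Its error is at most $D'+D''$. We apply $(x-a)_+\le x^p/a^{p-1}$ with $a=a_t/2$, taking $p=2$ for $D'$ and $p=4$ for $D''$. This gives

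$$
\mathbb E(|f_j-f_{j,t}|-a_t)_+\le\frac{K^2\bar\eta_t}{a_t/2}+\frac{K^4(k_t+1)^{-2}}{(a_t/2)^3}\le2K\delta\,2^{-t}.
$$

Lemma D.2 now yields

$$
\Gamma_j\le8K\delta+2\sum_{t<t^*}a_{t+1}\mathbb E\varepsilon_{j,t}.
$$

The right side is nonnegative, so it also bounds $(\Gamma_j)_+$. By (3), its average over $\mathcal J$ is at most $(8+2^{10})K\delta$. This proves the first claim. For the second, take $\mathcal J=\{j:\Gamma_j>x\}$. ∎

## B Proof of Corollary 1

We use the minimax theorem of Fan (1953). Let $\mathcal P$ be compact and convex, and let $\mathcal N$ be convex. If $\Psi(P,g)$ is continuous and concave in $P\in\mathcal P$ and convex in $g\in\mathcal N$, then $\inf_g\max_P\Psi=\max_P\inf_g\Psi$.

Take $\mathcal P$ to be the probability measures on $\mathcal X$ with the weak topology. Take $\mathcal N$ to be the vector space of $J$-tuples of return-only ReLU networks with one hidden layer. Let

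$$
\Psi(P,g)=\frac1J\sum_j\int\big[\rho_\tau(r_j-g_j)-\rho_\tau(r_j-f_j)\big]\,dP.
$$

The hypotheses hold because $\rho_\tau$ is convex and all the networks are continuous. ReLU networks are dense in $L^1$ of any compactly supported probability measure. Hence $\inf_g\Psi(P,g)$ equals the average of the $\Gamma_j$ under $P$, which Theorem 1 bounds uniformly in $P$. Some $g$ therefore has $\max_P\Psi(P,g)$ at most twice that bound. Taking $P$ to be a point mass proves the claim. ∎

## C Proof of Theorem 2

We use a standard identity. For a $\sigma$-field $\mathcal A$ and integrable $\mathcal A$-measurable variables $x,x'$,

$$
\mathbb E[\rho_\tau(Y-x')-\rho_\tau(Y-x)]=\mathbb E\int_x^{x'}\big(\mathrm P(Y\le y\mid\mathcal A)-\tau\big)\,dy. \tag{4}
$$

Under Assumption 2, every integrable forecast $g$ based on $(R_{-j},U)$ therefore satisfies

$$
\frac{\underline p}2\,\mathbb E\min\{|g-f_j|,\kappa\}^2\le\mathbb E[\rho_\tau(R_j-g)-\rho_\tau(R_j-f_j)]\le\frac{\bar p}2\,\mathbb E(g-f_j)^2. \tag{5}
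$$

**Step 1: A bound for one bank.** Let $S$ be generated from $E$ and independent noise, and set $\mathcal G=\mathcal F_{j,\eta}\vee\sigma(S)$. Let $\tilde f$ be $\mathcal G$-measurable, and let $\hat g$ be a conditional $\tau$-quantile of $R_j$ given $\mathcal F_{j,\eta}$. Comparing $F_j(\hat g)$ with $F_j(f_j+\hat g-\tilde f)$ gives

$$
\operatorname{sign}(\hat g-\tilde f)\big(F_j(\hat g)-\tau\big)\ge\underline p\min\{|\hat g-\tilde f|,\kappa\}-\bar p|f_j-\tilde f|.
$$

The function $F_j$ is also the distribution function of $R_j$ given $(R_{-j},E,S,U)$. The distribution function given $\mathcal F_{j,\eta}$ is continuous, so it equals $\tau$ at $\hat g$. Taking expectations given $\mathcal G$ therefore yields

$$
\underline p\min\{|\hat g-\tilde f|,\kappa\}\le\varepsilon_j+\bar p\,\mathbb E\big[|f_j-\tilde f|\mid\mathcal G\big], \tag{6}
$$

with $\varepsilon_j$ as in Lemma D.1.

Let $g$ be $\hat g$ clipped to the interval of radius $B^2$ around $f_j(R_{-j},0)$. By (2),

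$$
|g-f_j|\le A\min\{|\hat g-f_j|,\kappa\},\qquad A=\max\{1,2B^2/\kappa\}.
$$

The upper bound in (5), together with (6) and Jensen's inequality, gives

$$
\Gamma_j\le C'\big(\mathbb E\varepsilon_j^2+\mathbb E(f_j-\tilde f)^2\big). \tag{7}
$$

The quantile $g_j^*$ lies in the same interval, because $F_j<\tau$ below it and $F_j>\tau$ above it. The lower bound in (5) thus gives $\mathbb E(f_j-g_j^*)^2\le2A^2\Gamma_j/\underline p$.

**Step 2: Averaging.** For (i), let $b=6\lambda^2N$, $\bar\eta=(b/M)^{1/3}$, $k=\lfloor1/\bar\eta\rfloor$ and $S=S_k$. Choose $\eta$ by Lemma D.1 and $\tilde f$ by Lemma E.2. The average of the right side of (7) is at most

$$
C'\Big(\frac{kb}{\bar\eta M}+2K^2\bar\eta+\frac{2K^2}{k+1}\Big)\le C'(1+4K^2)\bar\eta.
$$

For (ii), we may assume $b>0$. Let $S=E$ and $\bar\eta=(b/M)^{1/2}$, and choose $\eta$ by Lemma D.1. Take $\tilde f=f_j(\tilde R_{-j},E)$, with $\tilde R$ as in Appendix E. By (1) and (9), $\mathbb E(f_j-\tilde f)^2\le K^2\bar\eta$. The average is then at most $C'(1+K^2)\bar\eta$.

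These steps require $\bar\eta\le1/2$. If $\bar\eta>1/2$, both claims follow from $\mathcal V\le B^2+4B^4$. ∎

## D Bounds for Side Information

**Lemma D.1 (Area Theorem).** *Let $(R,S)$ be independent of $U$, with $\operatorname{MI}(R;S)\le b$. For every $\bar\eta\in(0,1/2]$ there is $\eta\in[\bar\eta/2,\bar\eta]$ such that $\sum_j\mathbb E\varepsilon_j^2\le b/\bar\eta$, where*

$$
\varepsilon_j=\sup_y\big|\mathrm P(R_j\le y\mid\mathcal F_{j,\eta},S)-\mathrm P(R_j\le y\mid\mathcal F_{j,\eta})\big|.
$$

*Proof.* For a set $A$ of banks let $\varphi(A)=\operatorname{MI}(R_A;S)\in[0,b]$, and let $A_\eta=\{j:U_j>\eta\}$. The function $\mathbb E\varphi(A_\eta)$ is a polynomial in $\eta$. Differentiating in each inclusion probability and using the chain rule for mutual information gives

$$
-\frac{d}{d\eta}\mathbb E\varphi(A_\eta)=\sum_j\mathbb E\big[\varphi(A_\eta\cup\{j\})-\varphi(A_\eta\setminus\{j\})\big]=\sum_j\operatorname{MI}(R_j;S\mid\mathcal F_{j,\eta}).
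$$

This function is nonnegative and its integral over $[0,1]$ is at most $b$. It is therefore at most $2b/\bar\eta$ somewhere in $[\bar\eta/2,\bar\eta]$. Pinsker's inequality gives $\mathbb E\varepsilon_j^2\le\frac12\operatorname{MI}(R_j;S\mid\mathcal F_{j,\eta})$. ∎

**Lemma D.2 (Chaining).** *Let $\mathcal F_0\supset\dots\supset\mathcal F_{t^*}$ and $\mathcal G_0\supset\dots\supset\mathcal G_{t^*}$ be $\sigma$-fields with $\mathcal F_t\subset\mathcal G_t$ and $\mathcal F_{t^*}=\mathcal G_{t^*}$. Let $Y$, $f$ and $f_0,\dots,f_{t^*}$ be integrable, with $f_t$ measurable for $\mathcal G_t$. Let $g_t$ be a conditional $\tau$-quantile of $Y$ given $\mathcal F_t$, and put*

$$
\varepsilon_t=\sup_y|\mathrm P(Y\le y\mid\mathcal G_t)-\mathrm P(Y\le y\mid\mathcal F_t)|.
$$

*Then, for all constants $a_t\ge0$,*

$$
\mathbb E\rho_\tau(Y-g_0)-\mathbb E\rho_\tau(Y-f)\le2a_0+2\sum_{t<t^*}a_{t+1}\mathbb E\varepsilon_t+\sum_{t\le t^*}\mathbb E(|f-f_t|-a_t)_+ .
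$$

*Proof.* Write $\ell(x)=\rho_\tau(Y-x)$, which is convex and 1-Lipschitz.

**Step 1: Nested intervals.** Let $I_{t^*}=[f_{t^*}-a_{t^*},f_{t^*}+a_{t^*}]$. For $t<t^*$, let $I_t$ be the image of $[f_t-a_t,f_t+a_t]$ under projection onto $I_{t+1}$. Then $I_t\subset I_{t+1}$, the endpoints of $I_t$ are $\mathcal G_t$-measurable, and its length is at most $2a_t$. Projection is 1-Lipschitz, so

$$
\operatorname{dist}(f,I_t)\le\operatorname{dist}(f,I_{t+1})+(|f-f_t|-a_t)_+.
$$

Let $h_t$ be the projection of $g_t$ onto $I_t$. It follows that

$$
|h_0-f|\le2a_0+\sum_t(|f-f_t|-a_t)_+. \tag{8}
$$

**Step 2: One link.** Fix $t<t^*$ and let $\Delta=h_t-h_{t+1}$. This variable is $\mathcal G_t$-measurable, and $|\Delta|\le2a_{t+1}$. Since $h_t\in I_{t+1}$, the projection property gives $(h_{t+1}-g_{t+1})\Delta\ge0$. By convexity, pointwise,

$$
\ell(h_t)-\ell(h_{t+1})\ge\ell(g_{t+1}+\Delta)-\ell(g_{t+1}).
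$$

Let $G(y)=\mathrm P(Y\le y\mid\mathcal F_t)-\tau$. Identity (4) with $\mathcal A=\mathcal G_t$ now gives

$$
\mathbb E[\ell(h_t)-\ell(h_{t+1})]\ge\mathbb E\int_{g_{t+1}}^{g_{t+1}+\Delta}G(y)\,dy-2a_{t+1}\mathbb E\varepsilon_t.
$$

For each outcome, the integral is smallest when its upper limit is $g_t$. Using (4) with $\mathcal A=\mathcal F_t$, we obtain

$$
\mathbb E[\ell(h_t)-\ell(h_{t+1})]\ge\mathbb E[\ell(g_t)-\ell(g_{t+1})]-2a_{t+1}\mathbb E\varepsilon_t.
$$

**Step 3: Summation.** The variable $h_{t^*}$ is $\mathcal F_{t^*}$-measurable, so $\mathbb E\ell(g_{t^*})\le\mathbb E\ell(h_{t^*})$. Summing the links gives

$$
\mathbb E\ell(g_0)\le\mathbb E\ell(h_0)+2\sum_{t<t^*}a_{t+1}\mathbb E\varepsilon_t.
$$

Combine this with (8). ∎

## E Constructing the Digest

For fixed $E$, define

$$
s_l=\max_{\|q\|\le\Lambda}\alpha_l(q),\qquad \Sigma=\sum_ls_l,\qquad \pi_l=s_l/\Sigma.
$$

Note that $1\le ns_l\le e^{2\Lambda}$.

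**Lemma E.1 (Total Sensitivity).** *We have $\Sigma\le\min\{n,e^\Lambda\}\le N$.*

*Proof.* Clearly $\Sigma\le n$. Let $\bar e=\sum_l\pi_le_l$, and let $\mathsf H$ be the entropy of $\pi$. Jensen's inequality gives $\log\sum_l\exp\langle q,e_l\rangle\ge\langle q,\bar e\rangle+\mathsf H$. Hence $\log s_l\le\Lambda\|e_l-\bar e\|-\mathsf H$. The $\pi$-average of the left side is $\log\Sigma-\mathsf H$. Since $\sum_l\pi_l\|e_l-\bar e\|^2\le1$, we obtain $\log\Sigma\le\Lambda$. ∎

**Lemma E.2 (Digest).** *Under Assumption 1, there are random elements $S_0,S_1,\dots$, generated from $E$ and independent noise, with the following properties.*

*(a) $S_0$ is constant, $\sigma(S_k)$ increases in $k$, and $\operatorname{MI}(R;S_k)\le6\lambda^2Nk$.*

*(b) For every $j$, $k\ge0$ and $\eta\in(0,1/2]$, some $\mathcal F_{j,\eta}\vee\sigma(S_k)$-measurable $\tilde f$ satisfies $|f_j-\tilde f|\le D'+D''$, where $D',D''\ge0$ and*

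$$
\|D'\|_{L^2}\le K\sqrt\eta,\qquad \|D''\|_{L^4}\le K(k+1)^{-1/2},\qquad K=CB^3.
$$

*Proof.*

**Step 1: The digest.** Append each article's sampling weight to its embedding:

$$
x_l=(\lambda e_l,\ -\log(ns_l)),\qquad \|x_l\|^2\le5\lambda^2.
$$

Below, each $\zeta$ is a fresh standard Gaussian vector. One *round* consists of a copy $e_i+\zeta$ for each $i\in\mathcal I$, together with $\lceil N\rceil$ independent draws of $X=x_L+\zeta$, where $L\sim\pi$. The index $L$ is not recorded. Let $S_k$ consist of the first $k$ rounds.

The mutual information $\operatorname{MI}(E;S_k)$ is at most the expected Kullback–Leibler divergence of the conditional law of $S_k$ from a standard Gaussian law. This divergence adds over the conditionally independent components. By convexity, one round contributes at most

$$
n_0/2+\lceil N\rceil\,5\lambda^2/2\le6\lambda^2N.
$$

Data processing proves (a).

**Step 2: Attention from noisy articles.** Condition on $E$. Fix $k\ge1$, a matrix $V$ and a query with $\|q\|\le\Lambda$. Put $u=(q/\lambda,1)$, so that $\|u\|^2\le2$. Since $\pi_l\exp\langle u,x_l\rangle$ is proportional to $\exp\langle q,e_l\rangle$,

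$$
\omega:=\frac{\exp\langle u,X\rangle}{\mathbb E\exp\langle u,X\rangle}=\frac{\alpha_L(q)}{\pi_L}\exp\big(\langle u,\zeta\rangle-\|u\|^2/2\big).
$$

Under the law tilted by $\omega$, the index $L$ has law $\alpha(q)$, and $\zeta'=\zeta-u$ is an independent standard Gaussian vector.

Let $\hat e(X)$ be the first $d_e$ coordinates of $(X-u)/\lambda$. It equals $e_L$ plus the first $d_e$ coordinates of $\zeta'/\lambda$. Therefore $\xi=\omega V(\hat e(X)-\mu(q))$ has mean zero. By Lemma E.1, $\omega\le N\exp(\langle u,\zeta'\rangle+1)$. Use one factor of $\omega$ to tilt the law and bound the remaining factors in this way. Cauchy–Schwarz and Gaussian moment bounds then give, for $p=2,4$,

$$
\mathbb E\|\xi\|^p\le CN^{p-1}\|V\|_F^p,\qquad \mathbb E|\omega-1|^p\le CN^{p-1}.
$$

Let bars denote averages over the $\nu=k\lceil N\rceil$ draws. For independent copies of a centered vector,

$$
\mathbb E\|\bar\xi\|^4\le\nu^{-3}\mathbb E\|\xi\|^4+3\nu^{-2}(\mathbb E\|\xi\|^2)^2.
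$$

Hence $\mathbb E\|\bar\xi\|^4\le C\|V\|_F^4/k^2$, and likewise $\mathbb E|\bar\omega-1|^4\le C/k^2$.

Average the vectors $V\hat e(X)$ with weights proportional to $\exp\langle u,X\rangle$, and project the result onto the ball of radius $\|V\|_F$. Call this $\hat v_V(q)$. It depends only on $S_k$, $q$ and $V$. Before projection its error is $\bar\xi/\bar\omega$. Separating the cases $\bar\omega\ge1/2$ and $\bar\omega<1/2$ gives

$$
\|\hat v_V(q)-V\mu(q)\|\le2\|\bar\xi\|+4\|V\|_F|\bar\omega-1|.
$$

This error thus has $L^4$ norm at most $C\|V\|_F/\sqrt k$.

**Step 3: Dropout.** Let $\tilde R_{j'}=R_{j'}\mathbf 1\{U_{j'}>\eta\}/(1-\eta)$. Given $R$, the coordinates of $\tilde R-R$ are independent and centered. For any matrix $W$, it follows that

$$
\mathbb E\|W(\tilde R_{-j}-R_{-j})\|^2\le\frac\eta{1-\eta}\|W\|_F^2\le2\eta\|W\|_F^2. \tag{9}
$$

**Step 4: The approximation.** For $k\ge1$ and $i\in\mathcal I$, let $\tilde e_i$ be the average of the $k$ noisy copies of $e_i$. Let $\tilde q_{hi}$ be the projection of $Q_h^r\tilde R_{-j}+Q_h^e\tilde e_i$ onto the ball of radius $\Lambda$. Obtain $\tilde f$ by replacing $y_i$ with

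$$
\tilde y_i=\sum_h\big[V_h^r\tilde R_{-j}+\hat v_{V_h^e}(\tilde q_{hi})\big].
$$

The Jacobian of $\mu$ is the covariance matrix of a law on the unit ball, so $\mu$ is 1-Lipschitz. Therefore

$$
\begin{aligned}
\|\tilde y_i-y_i\|\le{}&\sum_h\Big[\|V_h^r(\tilde R_{-j}-R_{-j})\|+\|V_h\|_F\|Q_h^r(\tilde R_{-j}-R_{-j})\|\Big]\\
&+\sum_h\Big[\|V_h\|_F\|Q_h^e(\tilde e_i-e_i)\|+\|\hat v_{V_h^e}(\tilde q_{hi})-V_h^e\mu(\tilde q_{hi})\|\Big].
\end{aligned}
$$

By (9), the first sum has $L^2$ norm at most $CB^2\sqrt\eta$. Given $E$, the queries $\tilde q_{hi}$ are independent of the draws $X$. Step 2 and Gaussian moments thus bound the $L^4$ norm of the second sum by $CB^2/\sqrt k$. By Minkowski's inequality, the remaining layers multiply both bounds by at most $B$.

For $k=0$, use $\tilde f=f_j(\tilde R_{-j},0)$ together with (2) and (9). ∎

## F Proof of Theorem 3

Let $N'=\min\{\lfloor N\rfloor,J\}$. We first show that the news can deliver $N'$ vectors exactly.

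**Lemma F.1 (Reading).** *Vectors $x^{(1)},\dots,x^{(N')}$ in the unit ball of $\mathbb R^p$ can be encoded in $E$ so that the following holds. Fix indices $l$ and $a$, a vector with $\|v\|\le1$, and a 1-Lipschitz function $\phi$ with finitely many linear pieces. Then a one-head network satisfying the bounds of Assumption 1 computes*

$$
\phi\big(x^{(l)}_a-\langle v,R_{-j}\rangle\big).
$$

*Proof.* It suffices to make one coordinate of $y_i$, for some $i\in\mathcal I$, equal to the argument of $\phi$ plus a constant. The map $g^{(ff)}$ passes this coordinate on, $w$ selects column $i$, and $g^{(mlp)}$ removes the constant and applies $\phi$. The block $V^r$ supplies $-\langle v,R_{-j}\rangle$. It remains to read $x_a^{(l)}$.

*Case 1: $N'\le n_0$.* Give $\lfloor n/2\rfloor$ articles the first coordinate $1/2$, and give the others $-1/2$. For a query $(q,0,\dots,0)$, let $\chi(q)$ be the first coordinate of $\mu$ minus its value at $q=0$. Then

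$$
\chi'(q)=\frac{o}{(1+o)^2},\qquad o=e^q\,\frac{\lfloor n/2\rfloor}{\lceil n/2\rceil}.
$$

For $|q|\le1/2$ we have $o\in[0.3,1.7]$, so $\chi'\ge1/6$.

In the remaining coordinates of article $l\le N'$, store the numbers $\chi^{-1}(x_a^{(l)}/12)$. They form a vector of norm at most $1/2$. Store zeros in the other articles. Read column $l$, and let $Q$ copy its $a$th stored number to the first query coordinate. Multiplying the first coordinate of $\mu$ by 12 gives $x_a^{(l)}$ plus a constant. Here $\|Q\|_F=1$, $\|V\|_F\le13$, and the query has norm at most $1/2$.

*Case 2: $N'\le\min\{n,e^\Lambda\}$.* Divide the articles into $N'$ groups of size at least $n/(2N')$. Let $\mathbf u_l$ be the standard basis of $\mathbb R^{N'}$, and let $\gamma=\sqrt{\Lambda/\lambda}$. Give every article in group $l$ the embedding

$$
\big(\gamma\mathbf u_l,\ \lambda^{-1/2}\,\mathbf u_l\otimes x^{(l)}\big),
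$$

which has norm at most one. Read one fixed column from group 1. Its first coordinate is $\gamma$, so a matrix $Q$ of norm $\Lambda/\gamma\le\lambda$ produces the query $(\Lambda\mathbf u_l,0)$.

Since $\Lambda\gamma\ge\Lambda-1$, group $l$ receives a fixed total attention weight

$$
\alpha\ge\frac{e^{\Lambda-1}}{e^{\Lambda-1}+2N'}>\frac17.
$$

The groups store their vectors in disjoint coordinates, so one coordinate of $\mu$ equals $\alpha\lambda^{-1/2}x_a^{(l)}$. Rescaling it requires only $\|V\|_F\le7\sqrt\lambda+1\le B$. ∎

In each construction below, distinct blocks of banks are independent. Unused banks have independent standard normal returns and forecast their true quantile, so their $\Gamma_j$ is zero.

**Part (i).** Let $m=\lfloor(J/N')^{1/2}\rfloor$. Assign $m$ blocks of $m$ banks to each vector $x^{(l)}$. This uses at least $J/4$ banks. Their returns are independent, equal to 0 with probability $\tau$ and to 1 otherwise. The best return-only loss is $\tau(1-\tau)$.

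Let $x_a^{(l)}$ be $m^{-1/2}$ times the parity of the sum in the corresponding block. Then $\|x^{(l)}\|\le1$. For a bank in that block, let $v$ equal $m^{-1/2}$ on the other members and zero elsewhere. Take

$$
\phi(u)=\operatorname{dist}(u,2m^{-1/2}\mathbb Z)
$$

on $[-\sqrt m,\sqrt m]$, extended by constants. Lemma F.1 gives $f_j=R_j/\sqrt m$ almost surely. Its expected loss is $\tau(1-\tau)(1-m^{-1/2})$. Thus

$$
\Gamma_j=\tau(1-\tau)m^{-1/2}\ge\tau(1-\tau)(N'/J)^{1/4}.
$$

**A Gaussian block.** For a block of $m$ banks, put $\theta=m^{-1/2}$ and $\beta=m^{-1/4}$. Let $s$ be a uniform sign. Given $s$, let the returns have density proportional to

$$
\exp\Big(-\tfrac12\|r\|^2-\tfrac\theta2T^2+s\beta T\Big),\qquad T=\sum_jr_j.
$$

Given $s$, each return has variance $1-\theta/(1+\theta m)$ and squared mean $\theta/(1+\theta m)^2$. Hence $\mathbb ER_j^2\le1$. Given $s$ and the other returns, $R_j$ is Gaussian with variance $(1+\theta)^{-1}\in[1/2,1]$ and $\tau$-quantile

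$$
f_j=\frac{\beta s-\theta\sum_{j'\ne j}R_{j'}}{1+\theta}+\frac{\Phi^{-1}(\tau)}{\sqrt{1+\theta}},
$$

where the sum runs over the block. Assumption 2 holds with $\kappa=1$ and constants depending only on $\tau$. Since $\theta^2(m-1)\le1$, Lemma F.1 realizes $f_j$ whenever $\beta s$ is a stored coordinate.

Given $s$, the variable $\beta T$ is $\mathcal N(s\sigma^2,\sigma^2)$ with $\sigma^2=\theta m/(1+\theta m)\le1$. Thus $\mathbb E(\beta T)^2\le2$ and $\mathrm P(|\beta T|\le2)\ge1/2$. Bayes' rule gives $\operatorname{Var}(s\mid R)=\cosh^{-2}(\beta T)$. As $g_j^*$ is a function of $R$,

$$
\mathbb E(f_j-g_j^*)^2\ge\frac{\beta^2}{(1+\theta)^2}\,\mathbb E\operatorname{Var}(s\mid R)\ge\frac{m^{-1/2}}{8\cosh^2(2)}.
$$

The quantile $g_j^*$ lies between the two possible values of $f_j$, which are $2\beta/(1+\beta^2)\le1$ apart. The lower bound in (5) therefore gives

$$
\Gamma_j\ge c\,m^{-1/2}. \tag{10}
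$$

**Part (ii).** Let $p=\lfloor(J/N')^{1/3}\rfloor$ and $m=p^2$. Assign $p$ Gaussian blocks to each $x^{(l)}$, and store their values of $\beta s$ as its coordinates. Its squared norm is $p\beta^2=1$. At least $J/8$ banks are used. By (10), each has $\Gamma_j\ge c/p\ge c(N'/J)^{1/3}$.

**Part (iii).** Let $n'=\min\{n_0,J\}$ and $m=\lfloor J/n'\rfloor$. Use Case 1 of Lemma F.1 with $n'$ articles, each storing the value of $\beta s$ for one Gaussian block. At least $J/2$ banks are used. By (10), each has $\Gamma_j\ge c(n'/J)^{1/2}$. ∎

## G Other Architectures

**Proposition G.1 (Deep Networks).** *Replace all operations after the first attention sublayer by a map $\Phi_j$ satisfying*

$$
|\Phi_j(y_1,\dots,y_n)-\Phi_j(y_1',\dots,y_n')|\le B\max_i\|y_i-y_i'\|.
$$

*Keep the other bounds of Assumption 1, with $\mathcal I=\{1,\dots,n\}$. Then Theorems 1 and 2 and Corollary 1 hold with $N=n\log(2n)$ and with $B^2(B+\Lambda)$ in place of $B^3$.*

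The normalized multilayer networks in CBKW's covering argument have this Lipschitz property, with a constant that depends on their depth and weight bounds.

*Proof.* Inequality (2) still holds, so only Lemma E.2 needs a new proof. Let one round contain $2\lceil\log(2n)\rceil$ noisy copies of every article. It carries at most $n\lceil\log(2n)\rceil\le2N$ nats. Average one half of the copies to obtain $\tilde e_i$, and the other half to obtain $\tilde e_i'$.

Form the queries from the $\tilde e_i$ as before, and use the $\tilde e_l'$ as keys and values. Softmax is 2-Lipschitz from $\ell_\infty$ to $\ell_1$. The last error term in Step 4 of Lemma E.2 is therefore replaced by

$$
2\|V_h\|_F\max_l|\langle\tilde q_{hi},\tilde e_l'-e_l\rangle|+\max_l\|V_h^e(\tilde e_l'-e_l)\|.
$$

The dropout terms do not depend on $i$. After maximizing over $i$, every other term is a maximum of at most $n^2$ norms of conditionally Gaussian vectors. The Gaussian maximal inequality costs a factor $C\sqrt{\log(2n)}$ in $L^4$, which the additional copies cancel. Lemma E.2 follows with $K=CB^2(B+\Lambda)$. ∎

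**Proposition G.2 (Mean Pooling).** *Suppose Assumption 1 holds and every bank uses $w=(1/n,\dots,1/n)$. Then, for all $n$ and every set $\mathcal J$ of $M$ banks,*

$$
\frac1M\sum_{j\in\mathcal J}(\Gamma_j)_+\le CB^3\sqrt{1+\Lambda}\,\Big(M^{-1/6}+(e^\Lambda/M)^{1/4}\Big).
$$

*Proof.* Draw $p=\lceil M^{1/3}\rceil$ columns independently and uniformly, and let all banks pool over this sample. By (1), the vectors $g^{(ff)}(y_i)$ lie in a ball of radius $B\operatorname{Lip}(g^{(ff)})$. Sampling therefore changes each forecast by at most $B^2/\sqrt p$ in expected absolute value. For each fixed sample, Theorem 1 applies with $N\le p+e^\Lambda$. Averaging over the sample proves the claim. ∎

Thus the vanishing statement in Corollary 2 also holds for mean pooling. We do not claim that the exponent $1/6$ is sharp.
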